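# Sharp step counts for the Moore–Penrose corrector in a homotopy method for mixed complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The homotopy method of Ferris, Munson and Ralph combines a piecewise linear predictor with a heuristic corrector, which takes Moore–Penrose Newton steps on one cell of the normal manifold at a time. We determine the worst-case number of predictor-corrector steps needed to follow a uniformly regular path with residual tolerance $\epsilon$. In fixed dimension $n\ge 11$, for data with $p\ge2$ bounded derivatives, it is of order $\epsilon^{-1/\min\{p,4\}}$. The lower bound holds for every starting vector in the unit ball and every step size rule, provided that the predictor and corrector each move at most unit distance and a corrector call makes at most $\epsilon^{-1/2}$ iterations. The upper bound is attained by backtracking with one corrector iteration. The examples depend on $\epsilon$. They are monotone with four variables for $p\le4$, and polynomial for larger $p$.

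## 1 Introduction

Let $C=[l,u]$ be a box in $\mathbb R^n$, where $-\infty\le l_i<u_i\le\infty$, and let $f:\mathbb R^n\to\mathbb R^n$ be smooth. The mixed complementarity problem asks for a point of $C$ at which $-f$ is normal to $C$. Its solutions are the Euclidean projections $\pi_C(x)$ of the zeroes of the normal map [12]

$$f_C(x)=f(\pi_C(x))+x-\pi_C(x).$$

The hyperplanes $x_i=l_i$ and $x_i=u_i$ cut $\mathbb R^n$ into cells, on each of which $f_C$ is smooth.

Ferris, Munson and Ralph [7] follow the zeroes of

$$H(x,t)=(1-t)(x-a)+tf_C(x)$$

from $(a,0)$ towards $t=1$. Their predictor linearizes the smooth part of $H$ and keeps the projection, so it can cross many cells in one step. They describe two correctors. Corrector A uses the same piecewise linear model and requires a nearest point of a nonconvex set. Corrector B, which appears in their formal algorithm, takes a Moore–Penrose Newton step for the smooth piece of $H$ at the current point. They present it as a heuristic.

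We ask how much Corrector B can be guaranteed to achieve. Without any corrector, a regular path can be followed with residual $\epsilon$ in $O(\epsilon^{-1/2})$ steps. Each iteration of Corrector A halves this exponent, just as for smooth equations. For Corrector B the worst-case exponent in fixed dimension $n\ge11$ turns out to be

$$\tfrac12 \text{ for } C^2 \text{ data},\qquad \tfrac13 \text{ for } C^3 \text{ data},\qquad \tfrac14 \text{ for } C^4 \text{ or smoother data}.$$

Thus iterations after the first do not improve the worst-case order, and for $C^2$ data neither does the first. The precise class of problems and the permitted steps are given in Section 2. Choosing $a$ at random in the unit ball does not help, since each example works for all such $a$ at once.

For square piecewise smooth systems with nonsingular pieces, the one-cell Newton method converges locally and quadratically [9]. Correctors of this kind for normal maps appear in [13]. Local results for underdetermined nonsmooth systems, under further hypotheses, are given in [3, 10], and constrained Newton-type methods for nonisolated solutions are analyzed in [8]. Radons et al. [11] compare piecewise linearization with the one-cell method for square systems. The closest quantitative result is that of Dontchev, Krastanov, Rockafellar and Veliov [6], who obtain accuracy $O(h^4)$ with step $h$ when the predictor and corrector both solve linearized variational inequalities. We know of no earlier lower bound in terms of $\epsilon$ for the method of [7].

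Our examples use the known fact that pivoting and one-cell Newton methods can cycle on linear complementarity problems with three variables [2, 4, 14]. We place such a cycle next to a long stretch of the path, for every $a$, and arrange that every long predictor step leads into it.

Section 2 defines the methods and states the theorem. Section 3 proves the lower bounds, Section 4 proves the upper bounds, and Section 5 discusses their scope. A covering lemma is proved in the Appendix.

## 2 Background

Norms are Euclidean norms and the operator norms they induce.

### 2.1 Homotopy mappings and regular paths

Write $z=(x,t)$, $\Pi z=(\pi_C(x),t)$ and $F(x,t)=(1-t)(x-a)+tf(x)$. Then

$$H(z)=F(\Pi z)+x-\pi_C(x).$$

The piecewise linear model of $H$ at $\bar z$ is

$$L_{\bar z}(z)=F(\Pi\bar z)+\nabla F(\Pi\bar z)(\Pi z-\Pi\bar z)+x-\pi_C(x).$$

From now on a *cell* is the product of a closed cell of $\mathbb R^n$ with the $t$-axis. On a cell $\sigma$ the projection agrees with an affine map. Substituting that map for the projection gives a smooth map $H_\sigma$, equal to $H$ on $\sigma$.

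For an integer $p\ge2$ and $K\ge1$, let $\mathcal R(n,p,K)$ be the class of triples $(f,C,a)$ with $f\in C^p$ that have the following properties. There are a unit vector $\nu$, a number $\ell\le K$ and a continuous curve $\zeta:[0,\ell]\to\mathbb R^{n+1}$ such that, with $s(z)=\langle\nu,z-(a,0)\rangle$:

- **(R1)** $\zeta(0)=(a,0)$, $H(\zeta(s))=0$ and $s(\zeta(s))=s$ for all $s$. The last coordinate of $\zeta(\ell)$ is at least $1+1/K$.
- **(R2)** The map $G=(H,s)$ satisfies $\|z-z'\|\le K\|G(z)-G(z')\|$ on every ball of radius $1/K$ centered on the curve.
- **(R3)** The derivatives of $F$ of orders $1,\dots,p$ have norm at most $K$ within distance $1$ of $\Pi\zeta([0,\ell])$.

These conditions say that the path has bounded length and is uniformly well conditioned. They do not keep it away from the faces of the cells.

### 2.2 Predictor-corrector methods

An iteration of **Corrector A** replaces $z$ by a point of $L_z^{-1}(0)$ nearest to $z$. (The display in [7] measures distance from the predicted point. We measure it from the current iterate, as in the smooth method on which it is modeled.)

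An iteration of **Corrector B** chooses a cell $\sigma$ containing $z$ and replaces $z$ by $z-\nabla H_\sigma(z)^\dagger H(z)$.

The lower bounds allow more freedom. Fix $\Gamma\ge1$. A *one-cell Newton step* from $z$ is any step $d$ such that, for some cell $\sigma$ containing $z$,

$$\nabla H_\sigma(z)d=-H(z),\qquad \|d\|\le\Gamma\|\nabla H_\sigma(z)^\dagger H(z)\|.$$

Corrector B is the case $\Gamma=1$.

A *run* with tolerance $\epsilon$ is a sequence $z^0=(a,0),z^1,\dots,z^N$ with $\|H(z^k)\|\le\epsilon$ for all $k$ and $t^N\ge1-\epsilon$, in which each *major iteration* has the following form.

> **Predict.** Choose any $z'$ with $\|L_{z^k}(z')\|\le\epsilon$ and $\|z'-z^k\|\le1$.
>
> **Correct.** Obtain $z^{k+1}$ from $z'$ by at most $\epsilon^{-1/2}$ one-cell Newton steps, possibly none, with $\|z^{k+1}-z'\|\le1$.

The choices may use complete knowledge of the problem, and rejected trials are not counted. The accepted iterates of the algorithm in [7, Section 3.3], with $\epsilon_c=\epsilon_t=\epsilon$, form a run whenever it terminates and its corrector obeys the two stated limits. The limit on distance makes precise the requirement in [7] that the corrected point stay near the predicted one. A single call exceeding the limit on iterations would already cost as much as any of our lower bounds.

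For the upper bounds we use the *backtracking method*, with parameters $\hat h,\lambda\in(0,1)$ and an integer $J_c$. At $z^k$ it tries $h=\hat h,\lambda\hat h,\lambda^2\hat h,\dots$. For each $h$ it follows the zero curve of $L_{z^k}$ forward, meaning in the direction of increasing $s$, to distance $h$ from $z^k$. It then makes at most $J_c$ corrector iterations and accepts the first point with residual at most $\epsilon$. It stops when $t^k\ge1-\epsilon$. This is the step size rule of [7], except that the predictor is not truncated at $t=1$.

Parts 1–3 of the following theorem are our contribution. Part 4 is included for comparison and follows from the standard Newton estimate; compare [5, 6].

**Theorem 1** *There is an absolute constant $K_0$ such that the following hold for all sufficiently small $\epsilon>0$.*

1. *Let $p\in\{2,3,4\}$. There are a box $C\subset\mathbb R^4$ and a monotone $C^\infty$ map $f$, depending on $\epsilon$ and $\Gamma$, such that for every $a$ with $\|a\|\le1$ the triple $(f,C,a)$ belongs to $\mathcal R(4,p,K_0)$, and every run has $\Omega(\epsilon^{-1/p})$ major iterations.*

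2. *There are a box $C\subset\mathbb R^{11}$ and a polynomial map $f$ of degree four, depending on $\epsilon$ and $\Gamma$, such that for every $a$ with $\|a\|\le1$ the triple $(f,C,a)$ belongs to $\mathcal R(11,p,K_0)$ for all $p$, and every run has $\Omega(\epsilon^{-1/4})$ major iterations.*

3. *Fix $J_c\ge1$, and let $\hat h$ be small enough in terms of $K$ and $J_c$. On $\mathcal R(n,p,K)$, the backtracking method with Corrector B stops after $O(\epsilon^{-1/\min\{p,4\}})$ major iterations.*

4. *Let $J_c\ge0$, and let $\hat h$ be small enough in terms of $K$. On $\mathcal R(n,2,K)$, the backtracking method with Corrector A stops after $O(\epsilon^{-1/2^{J_c+1}})$ major iterations. This is $O(1)$ if $J_c\ge\log_2\log_2(1/\epsilon)$.*

*The implied constants and the threshold for $\epsilon$ depend only on $\Gamma$ in parts 1 and 2, and only on $K,\lambda,\hat h$ in part 4. In part 3 they depend on $K,\lambda,\hat h,J_c$ and, if $p\ge3$, on $n$.*

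The examples extend to all larger dimensions. Hence for $n\ge11$ and $K\ge K_0$ the worst-case count for Corrector B on $\mathcal R(n,p,K)$ is $\Theta(\epsilon^{-1/\min\{p,4\}})$.

## 3 Lower bounds

### 3.1 A block on which Newton's method cycles

Let $e=(1,1,1)^T$, $\Lambda=200$ and

$$S=\begin{bmatrix}0&2&-2\\-2&0&2\\2&-2&0\end{bmatrix}.$$

This matrix is skew-symmetric, with $Se=0$ and $\|S\|<4$. For $v\in\mathbb R^3$ put $\Phi_t(v)=v+tSv_+$, where $v_+$ is the positive part. On each orthant $v_+=Dv$ for a diagonal matrix $D$ of zeroes and ones. Write $M_D=I+SD$.

Define

$$m(v)=\min\{\max_i v_i,\,-\min_i v_i\},$$

and call $v$ *mixed* if $m(v)>0$. The function $m$ is positively homogeneous and 1-Lipschitz. Every orthant containing a mixed vector has $D\ne0,I$.

**Lemma 2**

1. *$\Phi_t$ is a homeomorphism of $\mathbb R^3$ whose inverse has Lipschitz constant at most $1+4|t|$. In particular, $\|(I+tSD)^{-1}\|\le1+4|t|$.*
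2. *Let $b\perp e$. Then $m(M_D^{-1}(e+b))\ge1/10$ if $\|b\|\ge\Lambda$. The same holds if $\|b\|\le1/\Lambda$ and $D\ne0,I$.*

**Proof** By skew-symmetry,

$$\langle\Phi_t(v)-\Phi_t(v'),v_+-v'_+\rangle=\langle v-v',v_+-v'_+\rangle\ge\|v_+-v'_+\|^2.$$

So $\|v_+-v'_+\|\le\|\Phi_t(v)-\Phi_t(v')\|$, which gives the Lipschitz bound. The image of $\Phi_t$ is then closed, and it is open by invariance of domain. This proves part 1.

Since $e^TM_D=e^T$, the coordinates of $M_D^{-1}b$ sum to zero. Hence

$$m(M_D^{-1}b)\ge\|M_D^{-1}b\|/4\ge\|b\|/20.$$

As $\|M_D^{-1}e\|<9$, the first assertion of part 2 follows. For the second, compute

$$M_{\operatorname{diag}(1,0,0)}^{-1}e=(1,3,-1)^T,\qquad M_{\operatorname{diag}(1,1,0)}^{-1}e=\tfrac15(-1,3,13)^T.$$

By cyclic symmetry, $m(M_D^{-1}e)\ge1/5$ whenever $D\ne0,I$. Adding $b$ changes this by at most $5/\Lambda$. $\square$

### 3.2 The two problems

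Let $\delta=\mu\epsilon$, where $\mu\ge1$ is a large constant, and let $\kappa\in(0,1]$ be a small constant. Both will be chosen in terms of $\Gamma$. Throughout Section 3, constants in $O(\cdot)$ depend only on $\Gamma$, and in particular not on $\mu$ or $\kappa$. We take $\epsilon$ small in terms of all these constants, so that for instance $\delta\le\sqrt\epsilon$.

Let $b_1,b_2$ be an orthonormal basis of $e^\perp$, and put $g(y)=\epsilon(y-40)$.

**Problem I.** The variables are $x=(y,v)$, and $C=[4,12]\times\mathbb R^3_+$. With $\omega=\epsilon^{-1/p}$, set

$$f(y,v)=\big(g(y),\,(I+S)v-r(y)\big),\qquad r(y)=\delta e+\epsilon(b_1\cos\omega y+b_2\sin\omega y).$$

The derivatives of $r$ of orders $1,\dots,p$ have norm at most $1$, and $\|r'\|=\epsilon\omega\le\sqrt\epsilon$. The map $f$ is monotone, because the quadratic form of its Jacobian is

$$\epsilon\,d_y^2+\|d_v\|^2-d_y\langle r',d_v\rangle\ge0.$$

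**Problem II.** The variables are $x=(y,\chi,v^1,v^2,v^3)$, and $C=[4,12]\times\mathbb R\times\mathbb R^9_+$. With $w=\chi-\kappa y^2$, the components of $f$ are

$$g(y),\qquad w,\qquad (I+S)v^i-r^i\quad(i=1,2,3),$$

where

$$r^i=\delta e+\kappa_iw^2b_1,\qquad \kappa_i=\Lambda^{3-3i}.$$

We treat the problems together where possible. We write $v,r$ for any one block and ignore $\chi$ and $w$ in Problem I.

Let $\tau=1-t$, let $\tilde y$ be the projection of $y$ onto $[4,12]$, and let $a_y,a_\chi,a_v$ be the components of $a$. Put $\beta=\tilde y-a_y-g(\tilde y)$. Then $3\le\beta\le14$ and $28\epsilon\le-g(\tilde y)\le36\epsilon$. The components of $H$ are

$$\begin{aligned}
H_y&=\tau\beta+g(\tilde y)+y-\tilde y,\\
H_\chi&=\chi-t\kappa\tilde y^2-\tau a_\chi,\\
H_v&=\Phi_t(v)-tr-\tau a_v,
\end{aligned}\tag{3.1}$$

with $r$ evaluated at $\tilde y$.

*Regularity.* Choose $\nu$ so that $s=(y+t-a_y)/\sqrt2$. For $-1\le t\le2$ we have $\partial_tH_y=-\beta\le-3$, while $\partial_yH_y$ equals $1$ or $\tau+t\epsilon$. Thus $H_y$ increases at rate at least $1$ along the vector $(1,-1)$ in the $(y,t)$-plane. It follows that $(y,t)\mapsto(H_y,s)$ is locally bi-Lipschitz inside this strip, with an absolute constant.

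The equation $H_y=0$ defines the graph

$$t=1+\big(g(\tilde y)+y-\tilde y\big)/\beta.$$

As $y$ goes from $a_y$ to $13$, the value of $t$ starts at $0$, stays in $[0,4/3]$ and ends above $1+1/15$. The function $s$ is injective on this graph, and so increases along it.

The system (3.1) is triangular. By Lemma 2, $\chi$ and then $v$ are determined by $(y,t)$ and the values of $H_\chi$ and $H_v$, with uniform Lipschitz bounds on bounded sets. This gives a uniformly bounded curve $\zeta$ satisfying (R1) and (R2) with an absolute constant. Condition (R3) follows from the formulas for $f$.

*Points with small residual.* Suppose $\|H(z)\|\le\epsilon$. If $y\le12$, then $\tau\beta\ge27\epsilon$, so $\tau>\epsilon$. Therefore every run ends with $y>12$.

If $4\le y\le12$, the rows of (3.1) give in turn $|\tau|\le13\epsilon$, $w=O(\epsilon)$ and $\Phi_t(v)=\delta e+O(\epsilon)$. Since $\Phi_t(\delta e)=\delta e$, for large $\mu$ we obtain

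$$|\tau|\le13\epsilon,\qquad w=O(\epsilon),\qquad v=\delta e+O(\epsilon)>0.\tag{3.2}$$

In particular, a point with $y\in[4,12]$ and a mixed block cannot be accepted.

### 3.3 Predictor and corrector steps

Let $E(z)$ be $|w|$ plus the sum of the norms of the blocks, and define

$$\mathcal U=\{z:\ 4<y<12,\ |\tau|\le20\epsilon,\ E(z)\le1\}.$$

On $\mathcal U$ we have $\|H(z)\|=O(E(z)+\delta)$. If $\sigma$ contains $z$, deleting the $y$-column of $\nabla H_\sigma(z)$ leaves a block triangular matrix with bounded entries and diagonal blocks $-\beta$, $1$ and $I+tSD$. Its inverse is bounded. Hence every one-cell Newton step from $z\in\mathcal U$ satisfies

$$\|d\|=O(E(z)+\delta).\tag{3.3}$$

Now let $z^+=z+d$ result from a predictor step or a one-cell Newton step, where $z\in\mathcal U$, $\|d\|\le1$ and $y^+\in(4,12)$. Each row of the relevant linearization has norm at most $\epsilon$ at $z^+$.

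The linearized first row is $\tau^+\beta+g(y)+(\tau+t\epsilon)d_y$. Hence

$$|\tau^+|\le(36+22+1)\epsilon/3<20\epsilon,\tag{3.4}$$

so the bound on $\tau$ is preserved.

The second row is $H_\chi=w+\tau(\kappa y^2-a_\chi)$, and its linearization gives

$$w+\nabla w\cdot d=O(\epsilon),\qquad\text{hence}\qquad w^+=-\kappa d_y^2+O(\epsilon).\tag{3.5}$$

A linearized block row is

$$(I+tSD)v^+-t^+r-t\,\nabla r\,d-\tau^+a_v+(t^+-t)Sv_+.$$

For a predictor step, $D$ belongs to an orthant containing the new block $v^+$. For a Newton step, it belongs to an orthant containing the old block $v$. In both cases

$$v^+=M_D^{-1}(r+\nabla r\,d)+O(\epsilon)=\delta M_D^{-1}(e+b)+O(\epsilon),\tag{3.6}$$

where $b\perp e$ is given by

$$b=\frac{r(y)-\delta e+r'(y)d_y}{\delta}\ \ \text{in Problem I},\qquad b=-\frac{\kappa_iw^2}{\delta}\,b_1\ \ \text{for block } i \text{ of Problem II}.$$

The second formula uses $w^2+2w\nabla w\cdot d=-w^2+O(\epsilon)$, which follows from (3.5).

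Take $\mu$ so large that the last error term in (3.6) has norm less than $\delta/10$. Lemma 2 then gives two rules.

- **(M1)** If $\|b\|\ge\Lambda$, the new block is mixed.
- **(M2)** If $\|b\|\le1/\Lambda$, a Newton step takes a mixed block to a mixed block.

### 3.4 Counting major iterations

**Lemma 3** *For suitable $\mu$ and $\kappa$, there is a constant $c_0$ depending only on $\Gamma$ such that a major iteration starting with $y\in[6,10]$ changes $y$ by at most $c_0\epsilon^{1/p}$ in Problem I, and by at most $c_0\epsilon^{1/4}$ in Problem II.*

**Proof** The starting point lies in $\mathcal U$ by (3.2). Let $\Delta$ be the change in $y$ made by the predictor. The predicted point has $y\in[5,11]$.

*Problem I.* For every step,

$$(\omega|d_y|-1)/\mu\le\|b\|\le(\omega|d_y|+1)/\mu.\tag{3.7}$$

By (3.6) the predicted block has norm $O(\sqrt\epsilon)$. A Newton step from a point of $\mathcal U$ with a block of this size has length $O(\sqrt\epsilon)$, by (3.3). Since $\omega\sqrt\epsilon\le1$, such a step has $\|b\|=O(1/\mu)$, which is at most $1/\Lambda$ for large $\mu$. It produces a block of norm $O(\delta)$, which is at most $\sqrt\epsilon$ for small $\epsilon$. The same estimates therefore apply to the next step, with the same constants.

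So the first Newton step has length $O(\sqrt\epsilon)$, and all later ones have length $O(\delta)$. There are at most $\epsilon^{-1/2}$ of them, so their total length is $O(\mu\sqrt\epsilon)<1$. Together with (3.4), this shows inductively that all iterates remain in $\mathcal U$.

If $\omega|\Delta|\ge\Lambda\mu+1$, the predicted block is mixed by (3.7) and (M1). It stays mixed by (M2), which contradicts (3.2) at the accepted point. Thus $|\Delta|<(\Lambda\mu+1)\epsilon^{1/p}$. Adding the movement of the corrector proves the claim.

*Problem II.* Number the predicted point $0$ and the corrector iterates $1,\dots,J$. By (3.5) and (3.6),

$$w_0=-\kappa\Delta^2+O(\epsilon),\qquad E_0\le\kappa\Delta^2+O(\delta).$$

By (3.3), (3.5) and (3.6), there is $c_1\ge1$, depending only on $\Gamma$, such that

$$\|d_j\|\le c_1(E_j+\delta),\qquad E_{j+1}\le c_1(E_j^2+\delta)\tag{3.8}$$

as long as the hypotheses of Section 3.3 hold. Take $\kappa=1/(8c_1)$. Induction gives $E_j\le1/(4c_1)$ and $E_j\le4^{-j}E_0+2c_1\delta$. It also bounds the total length of the Newton steps by

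$$\tfrac43c_1E_0+O(J\delta)\le\tfrac16\Delta^2+O(\mu\sqrt\epsilon)<1.\tag{3.9}$$

With (3.4), these bounds maintain the hypotheses at every step.

Put $\theta_j=w_j^2/\delta$, and suppose $\theta_0\ge\Lambda^7$. Let $k$ be the last index with $\theta_k\ge\Lambda^7$. By (3.2), $k<J$. By (M1), all three blocks of iterate $k+1$ are mixed.

If $k+3\le j\le J$, then $w_{j-1}^2$ and $w_{j-2}^2$ are both $O(\delta)$. By (3.6), $E_{j-1}=O(\sqrt\delta)$, and then (3.8) gives $w_j=O(\delta)$. Hence $\theta_j=O(\delta)\le1/\Lambda$.

By (M1) and (M2), block $i$ can cease to be mixed in the step from iterate $j$ only if $\theta_j$ lies in

$$W_i=(\Lambda^{3i-4},\Lambda^{3i-2}).$$

The three intervals $W_i$ are disjoint, and among the indices $j>k$ only $k+1$ and $k+2$ can give a value in their union. So at least one block is still mixed at iterate $J$, contradicting (3.2).

It follows that $\theta_0<\Lambda^7$, that is, $\kappa\Delta^2=O(\sqrt\delta)$. Together with (3.9), this proves the claim. $\square$

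**Proof of Theorem 1, parts 1 and 2** Membership in $\mathcal R$ was shown in Section 3.2. A run starts with $y\le1$, ends with $y>12$, and changes $y$ by at most $2$ in each major iteration. Let $k_2$ be the first index with $y>10$, and let $k_1$ be the last earlier index with $y\le8$. The major iterations $k_1,\dots,k_2-1$ all start with $y\in[6,10]$, and together they increase $y$ by more than $2$. Lemma 3 gives both bounds. $\square$

To reach a larger dimension, add free variables with $f_i(x)=x_i$. The new rows $H_i=x_i-\tau a_i$ are affine. They have norm at most $\epsilon$ at predicted points and vanish after a Newton step, so all the estimates persist.

## 4 Upper bounds

In this section constants depend on the quantities listed in Theorem 1.

### 4.1 Basic estimates

Let $\rho>0$ be small in terms of $K$. Let $\bar z$ be within $\rho$ of the path, and let $U$ be the ball of radius $\rho$ about $\bar z$. The difference $H-L_{\bar z}$ is a Taylor remainder of $F$ composed with the nonexpansive map $\Pi$. It is therefore $O(\rho)$-Lipschitz on $U$, and

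$$\|H(z)-L_{\bar z}(z)\|=O(\|z-\bar z\|^2).\tag{4.1}$$

Let $\sigma$ be a cell containing $\bar z$. Applying (R2) at interior points of $\sigma$ and passing to the limit shows that the Jacobian of $(H_\sigma,s)$ at $\bar z$ has an inverse of norm at most $K$. In particular $\|\nabla H_\sigma(\bar z)^\dagger\|\le K$.

For small $\rho$, each of the maps

$$(H,s),\qquad (L_{\bar z},s),\qquad (H_\sigma,s)\tag{4.2}$$

thus shrinks distances in $U$ by a factor of at most $2K$. By invariance of domain, each has a $2K$-Lipschitz inverse on the open ball of radius $\rho/(2K)$ about $G(\bar z)$. Also, $H$ and $H_\sigma$ are Lipschitz on $U$ and agree on $\sigma$, so

$$\|H(z)-H_\sigma(z)\|=O(\operatorname{dist}(z,\sigma))\qquad(z\in U).\tag{4.3}$$

The same estimate holds for $L_{\bar z}$ and its affine piece on $\sigma$.

We show inductively that every accepted point $\bar z$, with $\bar s=s(\bar z)$, satisfies

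$$\bar s\in[0,\ell],\qquad \|\bar z-\zeta(\bar s)\|\le K\epsilon.\tag{4.4}$$

The curve $\zeta$ is $K$-Lipschitz by (R2). If the method has not stopped, (R1) and (4.4) therefore give $\bar s\le\ell-1/(2K^2)$.

The predictor follows the curve $\psi(s)=(L_{\bar z},s)^{-1}(0,s)$, which satisfies

$$|s-\bar s|\le\|\psi(s)-\bar z\|\le2K(|s-\bar s|+\epsilon).$$

A trial of length $h\in[4K\epsilon,\hat h]$ thus gives a point $z'=\psi(s')$ with

$$h/(4K)\le s'-\bar s\le h,\qquad \|H(z')\|=O(h^2).\tag{4.5}$$

Trials shorter than a fixed multiple of $\sqrt\epsilon$ are accepted without correction. So every trial has $h=\Omega(\sqrt\epsilon)$, and in particular $h\ge4K\epsilon$.

An iteration of either corrector moves $z$ by at most $2K\|H(z)\|$. For Corrector B the residual grows by at most a constant factor per iteration, and $J_c$ is fixed. For Corrector A, (4.1) shows that the new residual is $O(\|H(z)\|^2)$. In both cases the total movement is $O(h^2)$, and for Corrector A this holds uniformly in $J_c$.

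For small $\hat h$, every corrector iterate $z$ therefore satisfies

$$h/(8K)\le s(z)-\bar s\le2h.\tag{4.6}$$

Condition (R2) now gives (4.4) at the next accepted point.

**Proof of Theorem 1, part 4, and part 3 for $p=2$** By (4.6), each major iteration advances $s$ by $\Omega(\sqrt\epsilon)$. Since $\ell\le K$, this proves part 3 for $p=2$. No constant so far depends on $n$.

For Corrector A there is $c_2\ge1$ such that the residual norms satisfy $R_0\le c_2h^2$ and $R_{j+1}\le c_2R_j^2$. Hence $R_j\le(c_2h)^{2^{j+1}}$. Every trial with $c_2h\le\epsilon^{1/2^{J_c+1}}$ is accepted, and (4.6) gives part 4. $\square$

### 4.2 When one iteration of Corrector B suffices

The classes decrease as $p$ increases, so it remains to treat $p\in\{3,4\}$. Put

$$\eta=\gamma\epsilon,\qquad h_0=\eta^{1/p},$$

where $\gamma>0$ is a small constant. Constants in this subsection are independent of $\gamma$, and $\epsilon$ is small in terms of $\gamma$.

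Divide $[0,\ell]$ into $O(1)$ intervals $I$ of small fixed length. For each $I$ and each cell $\sigma$ meeting $\zeta(I)$, the inverse of the third map in (4.2) defines a curve

$$\zeta_\sigma(s)=(H_\sigma,s)^{-1}(0,s)$$

on a fixed neighborhood of $I$. Its derivatives of orders $1,\dots,p$ are bounded. It agrees with $\zeta(s)$ whenever $s\in I$ and $\zeta(s)\in\sigma$.

The cell $\sigma$ is defined by at most $2n$ inequalities $\alpha(z)\ge0$, where $\alpha$ is $\pm(x_i-l_i)$ or $\pm(x_i-u_i)$. We obtain $O(1)$ scalar functions $\varphi=\alpha\circ\zeta_\sigma$, with a common bound $|\varphi^{(p)}|\le A$. For $0<r\le h_0$, let $\mathcal E(r)$ be the set of $s$ at which one of these functions satisfies

$$r^j|\varphi^{(j)}(s)|>|\varphi(s)|+10A\eta\quad\text{for some }1\le j<p.$$

By Lemma 5 in the Appendix, $\mathcal E(r)$ can be covered by

$$O\big(1+h_0^{-1}(r/h_0)^{1/(p-1)}\big)\tag{4.7}$$

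intervals of length $r$.

**Lemma 4** *Let $\gamma$ be small enough, $r\le h_0$ and $\bar s\notin\mathcal E(r)$. Then every trial from $\bar z$ of length $h\le r/8$ is accepted after at most one iteration of Corrector B.*

**Proof** Put $\bar\zeta=\zeta(\bar s)$. Choose an interval $I$ containing $\bar s$ and a cell $\sigma$ containing $\bar\zeta$, and let

$$T(s)=\bar\zeta+(s-\bar s)\zeta_\sigma'(\bar s).$$

Let $s\in[\bar s,\bar s+r/4]$, and let $\alpha$ be a defining function of $\sigma$. Since $\bar s\notin\mathcal E(r)$ and $\alpha(\bar\zeta)\ge0$, Taylor's theorem gives

$$|\alpha(\zeta_\sigma(s))-\alpha(\bar\zeta)|,\ \ |\alpha(T(s))-\alpha(\bar\zeta)|\ \le\ \tfrac12\alpha(\bar\zeta)+O(\eta).\tag{4.8}$$

Both $\zeta_\sigma(s)$ and $T(s)$ are therefore within $O(\eta)$ of $\sigma$. The affine piece of $L_{\bar\zeta}$ on $\sigma$ vanishes along $T$, so (4.3) gives

$$H(\zeta_\sigma(s))=O(\eta),\qquad L_{\bar\zeta}(T(s))=O(\eta).$$

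By (4.4) and (R3), the models $L_{\bar z}$ and $L_{\bar\zeta}$ differ at $T(s)$ by $O(\epsilon^2+\epsilon r)=O(\eta)$. Inverting the first two maps in (4.2) yields

$$\zeta(s)=\zeta_\sigma(s)+O(\eta),\qquad \psi(s)=T(s)+O(\eta).\tag{4.9}$$

Let $z'=\psi(s')$ be the predicted point, $\sigma'$ the cell chosen by the corrector, and $z^+$ the first iterate. By (4.5) and (4.6), both $s'$ and $s^+=s(z^+)$ lie in $[\bar s,\bar s+r/4]$. We claim that

$$\operatorname{dist}(\zeta(s^+),\sigma')=O(\eta).\tag{4.10}$$

Cells are products of intervals, so we check one coordinate $x_i$ at a time. If $\sigma$ and $\sigma'$ have the same $i$th interval, the bound follows from (4.8) and (4.9).

Otherwise the two intervals have disjoint interiors, so $\alpha(z')\le0$ for a defining function $\alpha$ of $\sigma$ that involves $x_i$. By (4.8) and (4.9) at $s'$, this forces $\alpha(\bar\zeta)=O(\eta)$. The same formulas then show that $|\alpha(z')|$ and $|\alpha(\zeta(s^+))|$ are $O(\eta)$. So the $i$th coordinate of $\zeta(s^+)$ is within $O(\eta)$ of that of $z'\in\sigma'$. This proves (4.10).

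By (4.3) and (4.10), $H_{\sigma'}(\zeta(s^+))=O(\eta)$. The Newton step has length $O(h^2)$, so

$$H_{\sigma'}(z^+)=O(h^4)=O(\eta),$$

where we have used $p\le4$. The points $z^+$ and $\zeta(s^+)$ have the same value of $s$. Applying (4.2) at $z'$ gives $z^+=\zeta(s^+)+O(\eta)$. Thus $\|H(z^+)\|=O(\gamma\epsilon)$, which is at most $\epsilon$ for small $\gamma$. $\square$

### 4.3 Counting major iterations

**Proof of Theorem 1, part 3, for $p\ge3$** Fix $\gamma$ as in Lemma 4. By (4.6), there are $O(1/h_0)$ major iterations whose accepted trial has length greater than $\lambda h_0/8$.

Let $r=2^{-i}h_0$ with $i\ge0$, and consider the major iterations with accepted length $h\in(\lambda r/16,\lambda r/8]$. In each of them the preceding trial, of length $h/\lambda\le r/8$, was rejected. By Lemma 4 their starting parameters lie in $\mathcal E(r)$. By (4.6) these parameters are separated by $\Omega(r)$. So (4.7) bounds their number by

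$$O\big(1+2^{-i/(p-1)}/h_0\big).$$

All accepted lengths are $\Omega(\sqrt\epsilon)$, so only $O(\log(1/\epsilon))$ values of $i$ occur. The total is

$$O\big(1/h_0+\log(1/\epsilon)\big)=O(\epsilon^{-1/p}).\qquad\square$$

## 5 Discussion

In both examples the normal map has a unique zero. It lies in the interior of a cell, and the Jacobian there has a uniformly bounded inverse. By (3.2), the whole stretch $4<y<12$ of the path also lies in the interior of a single cell. The cost therefore arises without any cell crossings on that stretch. It comes from a face of codimension three at distance of order $\epsilon$ from the path. Since $1-t=O(\epsilon)$ there, changing $a$ within the unit ball cannot increase this distance by more than $O(\epsilon)$.

The examples reach the cycle in different ways. In Problem I the error of the predictor puts the block into it, and additional smoothness limits this effect. In Problem II the first Newton step does so, through an error of order $h^4$. That error is present even for polynomial data, which is why the exponent stops improving at $p=4$.

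Theorem 1 is a worst-case statement and gives no lower bound for one fixed problem as $\epsilon\to0$. The upper bounds count major iterations, each of which may contain $O(\log(1/\epsilon))$ rejected trials. They do not include a final phase that locates $t=1$ after an overshoot.

The lower bounds concern full Newton steps, as in Corrector B. The code described in [7, Section 4.2] also truncates steps at cell boundaries and inserts spacer steps, and our proofs do not cover that variant. We leave open its worst-case complexity, the dependence on $n$ in part 3, and whether the map in part 2 can be taken monotone.

## References

[1] E. L. Allgower and K. Georg. *Numerical Continuation Methods: An Introduction.* Springer, Berlin, 1990.

[2] I. Ben Gharbia and J. Ch. Gilbert. Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a P-matrix. *Mathematical Programming*, 134:349–364, 2012.

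[3] X. Chen, Z. Nashed, and L. Qi. Convergence of Newton's method for singular smooth and nonsmooth equations using adaptive outer inverses. *SIAM Journal on Optimization*, 7:445–462, 1997.

[4] F. E. Curtis, Z. Han, and D. P. Robinson. A globally convergent primal-dual active-set framework for large-scale convex quadratic optimization. *Computational Optimization and Applications*, 60:311–341, 2015.

[5] A. L. Dontchev. Local convergence of the Newton method for generalized equations. *C. R. Acad. Sci. Paris, Série I*, 322:327–331, 1996.

[6] A. L. Dontchev, M. I. Krastanov, R. T. Rockafellar, and V. M. Veliov. An Euler–Newton continuation method for tracking solution trajectories of parametric variational inequalities. *SIAM Journal on Control and Optimization*, 51:1823–1840, 2013.

[7] M. C. Ferris, T. S. Munson, and D. Ralph. A homotopy method for mixed complementarity problems based on the PATH solver. In *Numerical Analysis 1999*. Chapman & Hall/CRC, 2000.

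[8] A. Fischer, M. Herrich, A. F. Izmailov, and M. V. Solodov. Convergence conditions for Newton-type methods applied to complementarity systems with nonisolated solutions. *Computational Optimization and Applications*, 63:425–459, 2016.

[9] M. Kojima and S. Shindo. Extensions of Newton and quasi-Newton methods to systems of $PC^1$ equations. *Journal of the Operations Research Society of Japan*, 29:352–374, 1986.

[10] T. Pinta. A Newton-type method for non-smooth under-determined systems of equations. arXiv:2504.17864, 2025.

[11] M. Radons, L. Lehmann, T. Streubel, and A. Griewank. An open Newton method for piecewise smooth functions. arXiv:1808.00213, 2018.

[12] S. M. Robinson. Normal maps induced by linear transformations. *Mathematics of Operations Research*, 17:691–714, 1992.

[13] H. Sellami and S. M. Robinson. Implementation of a continuation method for normal maps. *Mathematical Programming*, 76:563–578, 1997.

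[14] A. Stickney and L. Watson. Digraph models of Bard-type algorithms for the linear complementarity problem. *Mathematics of Operations Research*, 3:322–333, 1978.

[15] Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. *Mathematische Annalen*, 264:495–515, 1983.

## Appendix

In smooth continuation [1] there are no cell boundaries to restrict the step. The next lemma bounds the set of parameters at which they do so here. Replacing a function by Taylor polynomials on short intervals and counting components is a device from quantitative Sard theory [15].

**Lemma 5** *Let $p\in\{3,4\}$, $A>0$ and $0<r\le h\le1$. Let $\varphi$ be a $C^p$ function with $|\varphi^{(p)}|\le A$ on an interval of length at most $1$. Then the set*

$$\mathcal E=\{s:\ r^j|\varphi^{(j)}(s)|>|\varphi(s)|+10Ah^p\ \text{ for some }1\le j<p\}$$

*can be covered by $O(1+h^{-1}(r/h)^{1/(p-1)})$ intervals of length $r$, with an absolute implied constant.*

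**Proof** Put $\theta=Ah^p$ and $L=h(h/r)^{1/(p-1)}$, so that $L\ge r$ and $rL^{p-1}=h^p$. Divide the domain into at most $1+1/L$ intervals $W$ of length at most $L$. It suffices to cover each $\mathcal E\cap W$ by $O(1)$ intervals of length $r$.

Let $P$ be the Taylor polynomial of $\varphi'$ of order $p-2\le2$ at a point of $W$. On $W$ we have

$$r^j|\varphi^{(j)}-P^{(j-1)}|\le Ar^jL^{p-j}\le\theta\qquad(1\le j<p).\tag{A.1}$$

If $P=0$, then $\mathcal E\cap W$ is empty. Otherwise let $s\in\mathcal E\cap W$ be at distance at least $100r$ from the endpoints of $W$ and from the complex roots of $P$. Factoring $P$ shows that $r^i|P^{(i)}(s)|\le|P(s)|$ for all $i$, and that $P(s')/P(s)\ge0.9$ when $|s'-s|\le2r$. The definition of $\mathcal E$ and (A.1) give

$$r|P(s)|>|\varphi(s)|+9\theta.$$

Throughout $[s-2r,s+2r]$ we therefore have $r|P|>\theta$ and

$$r|\varphi'|\ge0.9\,r|P(s)|-\theta\ge\tfrac12r|P(s)|>\tfrac12|\varphi(s)|.$$

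So $\varphi$ has a zero within $2r$ of $s$, at a point where $r|P|>\theta$.

The subset of $W$ on which $r|P|>\theta$ has at most three components. By (A.1), $\varphi$ is strictly monotone on each of them, so there are at most three such zeroes. Hence $\mathcal E\cap W$ lies within $100r$ of at most seven points: the endpoints of $W$, the real parts of the roots of $P$, and these zeroes. $\square$
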